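# On the Price of Innovative Packets in Cooperative Data Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative data exchange, $k$ clients that hold parts of a file broadcast linear combinations of packets until all of them have the file. A transmission is *innovative* if it is new to every client that the sender is able to help. We ask what this property alone guarantees, over a field with at least $k$ elements. Algorithm IE of El Rouayheb, Sprintson and Sadeghi lets a best-informed client send an arbitrary innovative packet, and is known to need at most twice the optimal number $\tau$ of transmissions. We show that its worst case, over all numbers of clients, is $E\tau\pm O(\log\tau)$, where $E=\sum_{j\ge1}1/(2^j-1)=1.6066\ldots$ is the Erdős–Borwein constant. We then give a rule for choosing senders that needs at most $\lceil 3\tau/2\rceil$ transmissions, whichever innovative packets are sent, and prove that no rule guarantees a ratio below $3/2$. Over large fields this barrier persists even if packets are innovative for all groups of up to $o(k)$ clients.

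## I. Introduction

When a single server broadcasts a file over a noiseless channel, there is a simple sufficient condition for optimality: each coded packet should be new to every client that has not finished. The remaining freedom in the coefficients can serve other purposes, such as keeping queues short [11].

El Rouayheb, Sprintson and Sadeghi [1] carried this principle over to a setting with no server, in which the clients complete the file from each other. Their Algorithm IE repeatedly picks a client that knows the most and lets it send any innovative packet. They proved that it is within a factor of two of the optimum, and found it close to their lower bound in simulations.

With several senders, however, innovative packets are not all equally good. Consider three clients that hold
$$\{x_3,x_4,x_5\},\qquad \{x_1,x_2,x_4\},\qquad \{x_1,x_2,x_5\}.$$
They finish in three transmissions by sending $x_3$, $x_1+x_4$ and $x_2+x_5$, respectively. Algorithm IE may instead let the first client send $x_4+x_5$. This packet helps each of the other two clients, but it adds nothing to what they know jointly, and three more transmissions are still needed. How much can be lost in this way, and how much of the loss can be avoided by choosing the senders well?

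The optimum itself is well understood. Sprintson et al. [2] showed that a client of maximum dimension sending *random* combinations over a large field is optimal with high probability. Deterministic polynomial-time optimal algorithms appear in [3]–[5]. These rest on cut-set conditions that go back to Csiszár and Narayan [6]. Successive merging of clients, which is central to our analysis, also drives the protocol of Tyagi and Watanabe [7] and the algorithm of Ding et al. [8]. All of these methods use random or jointly designed codes. For arbitrary innovative packets, we know of no guarantee better than the factor of two in [1].

**Contribution.** We consider linear coding over a field with at least $k$ elements, with no restriction on the number $k$ of clients.

1. The asymptotic worst-case ratio of Algorithm IE is exactly
$$E=1+\frac13+\frac17+\frac1{15}+\cdots=1.6066\ldots$$
The upper bound uses an observation of de Bruijn and Erdős [9] on successive subdivisions of a circle.
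2. Choosing the best-informed client is not the best rule. A queue that is rotated once achieves the asymptotic ratio $3/2$ for all choices of innovative packets, and no rule does better.
3. Requiring innovation for all groups of at most $s$ clients still leaves a ratio of at least $3/2-3\sqrt{s/k}$, for even $k>36s$ and fields with at least $k^s$ elements.

**Organization.** Section II gives the model. Section III determines the worst case of Algorithm IE. Section IV presents the new algorithm and a matching lower bound. Section V treats groups of clients, and Section VI concludes.

## II. Model

We follow the notation of [1]. There are $n$ packets over a finite field $\mathbb F$ and a set $C=\{c_1,\dots,c_k\}$ of clients, with $|\mathbb F|\ge k$. Client $c_i$ starts with a set $X_i$ of packets, and every packet is held by some client. Put $d=n-\min_i|X_i|$, and assume $d\ge1$.

A linear combination of packets is identified with its coefficient vector. Let $Y_i\subseteq\mathbb F^n$ be the subspace currently known to $c_i$. The *deficit* of $c_i$ is $n-\dim Y_i$. In a transmission, a client $c_i$ broadcasts a vector $b\in Y_i$, which is added to all the subspaces. Client $c_j$ *gains* if $b\notin Y_j$. A scheme ends when all deficits are zero.

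Inclusions between the subspaces persist under transmissions. A *class* is a maximal set of clients with the same subspace, so classes can merge but never split.

We denote the minimum number of transmissions by $\tau$. It is shown in [1] that $d\le\tau\le 2d$.

A vector $b\in Y_i$ is *innovative* if $b\notin Y_j$ for every $j$ with $Y_i\not\subseteq Y_j$. Such a vector exists because a vector space is not a union of $|\mathbb F|$ or fewer proper subspaces, and it can be found efficiently [10].

A *scheduling rule* selects each sender as a function of the instance and of all earlier transmissions. The sender then broadcasts an arbitrary innovative vector. **Algorithm IE** selects a client of minimum deficit, with ties broken arbitrarily. In Algorithm IE, the clients that gain are exactly those outside the sender's class.

Fix an optimal scheme. For $S\subseteq C$, let the *weight* $r(S)$ be the number of transmissions that the clients of $S$ make in this scheme. Thus $r$ is additive and $r(C)=\tau$. We use the standard cut-set bound [3], [4], [6] in the following form.

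**Lemma 1.** *Suppose that, at some moment of any scheme, $Y_j$ contains the subspaces of all clients in a nonempty set $S$. Then the deficit of $c_j$ at that moment is at most $\tau-r(S)$.*

*Proof.* The deficit is at most the number of packets that no client of $S$ holds initially. This number is the initial codimension of the sum of the subspaces of $S$. In the optimal scheme, that sum eventually becomes $\mathbb F^n$. It grows only during the $\tau-r(S)$ transmissions made from outside $S$, by at most one dimension each time. ∎

## III. Upper and Lower Bounds for Algorithm IE

We start with the upper bound. Consider a run of Algorithm IE with $T$ transmissions. Call a transmission a *stall* if all clients have the same deficit just before it.

A stall leaves the maximum deficit unchanged. Any other transmission lowers it by one, since all clients of maximum deficit then lie outside the sender's class. Hence, if there are $J$ stalls,
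$$T=d+J. \tag{1}$$
A *round* consists of a stall and all subsequent transmissions before the next stall or the end of the run.

**Lemma 2.** *Suppose that a round starts with common deficit $\delta$ and has $p$ transmissions. Then $p\ge2$, and the round ends with common deficit $\delta-p+1$. The classes of its senders, each taken when it transmits, partition $C$ into $p$ blocks of weight at most $\tau-\delta+p-1$. The partition of any later round is coarser than or equal to this one.*

*Proof.* Let $B_1,B_2,\dots$ be the classes of the senders. We claim that after $\nu$ transmissions of the round, the sets $B_1,\dots,B_\nu$ are disjoint, their members have deficit $\delta-\nu+1$, and all other clients have deficit $\delta-\nu$.

This is clear for $\nu=1$. If other clients remain, then the next transmission is not a stall, and $B_{\nu+1}$ consists of such clients. They keep their deficit while everyone else gains, which proves the claim.

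Thus the round ends exactly when the sets $B_\nu$ cover $C$. We have $B_1\ne C$, because the subspaces jointly span $\mathbb F^n$ and $\delta\ge1$. Each sender has deficit at least $\delta-p+1$, so Lemma 1 gives the bound on the weights. The last statement holds because classes never split. ∎

Short rounds are the wasteful ones. A partition with few blocks has a heavy block, so short rounds can occur only when the deficit is small. Moreover, nested partitions cannot all be balanced. The next lemma, whose argument is that of de Bruijn and Erdős [9], makes this precise.

**Lemma 3.** *Let $\mathcal R_1=\{C\}$. For $j<k$, let $\mathcal R_{j+1}$ be obtained by splitting one block of $\mathcal R_j$ in two, and put $\mathcal R_j=\mathcal R_k$ for $j>k$. Let $M_j$ be the largest weight of a block of $\mathcal R_j$. Then $M_1\ge M_2\ge\cdots$, and for every $p\ge1$,*
$$M_p+M_{p+1}+\dots+M_{2p-1}\ge\tau .$$

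*Proof.* Monotonicity is clear. The partition $\mathcal R_p$ has at most $p$ blocks, with weights $\rho_1\ge\rho_2\ge\cdots$ that sum to $\tau$. One of its $\nu+1$ heaviest blocks is still intact in $\mathcal R_{p+\nu}$. Hence $M_{p+\nu}\ge\rho_{\nu+1}$, and we sum over $\nu$. ∎

**Theorem 4.** *Every run of Algorithm IE satisfies*
$$T\le d+(E-1)\tau+\tfrac12\ln\tau+2 .$$
*It also satisfies $T<7\tau/4$.*

*Proof.* For $j\ge2$, let $z_j$ be the sum of $p-1$ over all rounds whose length $p$ is at most $j$. Since $\sum_{j\ge p}\frac1{j(j-1)}=\frac1{p-1}$, each round contributes exactly one to the right-hand side of
$$J=\sum_{j\ge2}\frac{z_j}{j(j-1)} . \tag{2}$$

By Lemma 2, the lengths of the rounds are nonincreasing. The rounds counted in $z_j$ are therefore the last ones of the run. If there are any, $z_j$ is the common deficit at the start of the first of them. In particular, $z_j\le d\le\tau$.

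The partitions of the rounds form a chain. Extend it to a sequence $\mathcal R_1,\mathcal R_2,\dots$ as in Lemma 3, so that a round of length $p$ has partition $\mathcal R_p$. If the first round counted in $z_j$ has length $p$, then Lemma 2 gives $M_j\le M_p\le\tau-z_j+p-1$. Consequently
$$z_j\le\tau-M_j+j-1, \tag{3}$$
and this also holds when $z_j=0$.

Let $m$ be the least integer with $4^m\ge2\tau$. In (2), use (3) for $j<2^m$ and $z_j\le\tau$ for the other terms. This gives
$$J\le\tau-\sum_{j=2}^{2^m-1}\frac{M_j}{j(j-1)}+\sum_{j=2}^{2^m-1}\frac1j . \tag{4}$$

Both $M_j$ and $\frac1{j(j-1)}$ are nonincreasing. By Chebyshev's sum inequality and Lemma 3, for every $i\ge1$,
$$\sum_{j=2^i}^{2^{i+1}-1}\frac{M_j}{j(j-1)}\ \ge\ \frac{\tau}{2^i}\left(\frac1{2^i-1}-\frac1{2^{i+1}-1}\right)=\tau g_i,$$
where
$$g_i=\frac1{(2^i-1)(2^{i+1}-1)}=\frac1{2^i-1}-\frac2{2^{i+1}-1}.$$
The second expression shows that $\sum_{i\ge1}g_i=E-2(E-1)=2-E$. The first shows that $g_i\le\frac43\,4^{-i}$, so $\tau\sum_{i\ge m}g_i\le\frac89$. The last sum in (4) is at most $\ln 2^m<\frac12\ln(8\tau)$. Therefore
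$$J\le(E-1)\tau+\tfrac89+\tfrac12\ln(8\tau)<(E-1)\tau+\tfrac12\ln\tau+2,$$
and the first bound follows from (1).

For the second bound, note that at any stall some class has positive weight, so $z_j\le\tau-1$ by Lemma 1. If $z_2>0$, the senders in the first round of length two have deficits $z_2$ and $z_2-1$. Their classes partition $C$, so Lemma 1 gives $2z_2-1\le\tau$. By (2),
$$J\le\frac{\tau+1}4+\frac{\tau-1}2<\frac{3\tau}4 .$$
Together with (1) and $d\le\tau$, this proves the second bound. ∎

We now show that the constant $E$ is attained. The following lemma supplies optimal schemes for our examples.

**Lemma 5.** *For each packet $x$, let $G_x$ be the set of clients that miss it. Suppose that any two of these sets are nested or disjoint. Suppose also that, for each $x$, at most $k-|G_x|$ packets $x'$ (including $x$) satisfy $G_{x'}\supseteq G_x$. Then $\tau\le k$.*

*Proof.* Process the packets in order of nonincreasing $|G_x|$. Assign $x$ to a client outside $G_x$ that has not yet been assigned a packet $x'$ with $G_{x'}\supseteq G_x$. The hypothesis leaves such a client available.

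Packets assigned to the same client then have disjoint sets $G_x$. Let each client broadcast the sum of its assigned packets. Every receiver misses at most one term of each sum, so it decodes all the packets. ∎

**Theorem 6.** *For every integer $\sigma\ge2$ there is an instance with $\sigma+1$ clients and $\tau=\sigma$ on which some run of Algorithm IE has*
$$T\ge E\tau-\tfrac12\log_2\tau-3 .$$
*Every transmission of this run is a sum of packets of which each receiver misses at most one.*

*Proof.* Let $m=\lceil\log_4\sigma\rceil$, and note that $2^m\le\sigma$. Take $\sigma$ *ordinary* clients and halve them repeatedly, as evenly as possible. At level $j=1,\dots,m$ this gives $2^j$ nonempty groups, each of size at most $\lceil\sigma/2^j\rceil$.

Put $D_0=0$. Let $D_j$ be the largest integer that is at most $\sigma-\lceil\sigma/2^j\rceil$ and is congruent to $D_{j-1}$ modulo $2^j-1$. Then $L_j=D_j-D_{j-1}$ is a nonnegative multiple of $2^j-1$, and
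$$D_j\ge\sigma(1-2^{-j})-(2^j-1). \tag{5}$$

For each group of level $j$, create $L_j$ packets that are missed by exactly its members. For each ordinary client, create $a=\sigma-1-D_m\ge0$ *private* packets that only it misses. Finally, add a client $c_0$ that misses the same group packets as the ordinary client $c_1$, and misses no private packet.

The ordinary clients satisfy the hypothesis of Lemma 5. Indeed, each of them misses $\sigma-1$ packets, and the members of a level-$j$ group $G$ with $|G|\ge2$ miss $D_j\le\sigma-|G|$ packets in common. Client $c_0$ decodes whenever $c_1$ does, so $\tau\le\sigma$. Conversely, $c_0$ misses at least $D_1\ge1$ packets, so some ordinary client must transmit. That client must also receive $\sigma-1$ transmissions from others. Hence $\tau=\sigma$.

The run begins with $a$ transmissions by $c_0$. The $t$-th one is the sum of the $t$-th private packets of all ordinary clients. Throughout this stage, $c_0$ has minimum deficit and all other clients gain. From now on we count $c_0$ as a member of the groups of $c_1$.

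Next, the levels are treated in the order $j=m,\dots,1$. When level $j$ begins, every client misses just its $D_j$ packets of levels $1,\dots,j$. We make $L_j/(2^j-1)$ passes through the $2^j$ groups. In its turn, a member of a group sends the sum of one still-missing level-$j$ packet of each other group.

Each group receives $2^j-1$ packets per pass, so the required packets are available and are used up in the last pass. Members of a group have equal subspaces, and all clients outside the sender's group gain. The groups that have not yet spoken in a pass have minimum deficit. This is therefore a run of Algorithm IE, and its length is
$$T=a+\sum_{j=1}^m\frac{2^jL_j}{2^j-1}=\sigma-1+\sum_{j=1}^m\frac{D_j-D_{j-1}}{2^j-1}.$$

In the last sum, the total coefficient of $D_j$ lies between $0$ and $1/(2^j-1)$ for each $j\ge1$. By (5),
$$T\ge\sigma-1-m+\sigma\sum_{j=1}^m\frac{2^{-j}}{2^j-1}.$$
The infinite series equals $\sum_{j\ge1}\big(\frac1{2^j-1}-2^{-j}\big)=E-1$, and its terms beyond the $m$-th add up to at most $\frac23 4^{-m}\le\frac2{3\sigma}$. Thus $T\ge E\sigma-m-\frac53$, which implies the claim. ∎

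Combining Theorems 4 and 6 gives the following.

**Corollary 7.** *For $\tau\ge2$, the longest run of Algorithm IE on instances with optimum $\tau$ and any number of clients has $E\tau\pm O(\log\tau)$ transmissions.*

## IV. A Deterministic Algorithm with the Best Ratio

Algorithm IE changes its sender constantly. The algorithm below keeps the same sender until some waiting client knows everything that the sender knows. It makes one exception, at a time $h$ that is given as a parameter.

**Algorithm SR** (*Single Rotation*)

1. Place all clients in a queue $Q$, in any order, and set $t\gets0$.
2. While some client has a positive deficit:
   1. If $t=h$, move the head of $Q$ to the tail.
   2. While the subspace of the head is contained in that of another member of $Q$, remove the head from $Q$.
   3. Let the head broadcast any innovative vector, and set $t\gets t+1$.

Removed clients continue to listen, and innovation refers to all $k$ clients.

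**Theorem 8.** *For every integer $h\ge0$ and all choices of innovative vectors, Algorithm SR makes at most*
$$H=\max\{\tau+h,\ 2d-h\}$$
*transmissions.*

*Proof.* Every client's subspace is always contained in that of a member of $Q$. Hence, if $Q$ has only one member, that member has deficit zero. Call the members of $Q$ other than the head *waiting*. By the removal step, all waiting clients gain from each transmission. In particular, the algorithm terminates.

If the rotation takes place, let $u$ be the client that is moved. It stays at the tail and is never removed. Every other member of $Q$ has been waiting from the start until it becomes the head. After the rotation, each such member therefore has deficit at most $d-h$.

We claim that if the $t$-th transmission is made by a client $v$ of deficit $\delta\ge1$, then
$$t+\delta\le H. \tag{6}$$
For $t\le h$ this follows from $\delta\le d\le\tau$. Let $t>h$. Since $\delta\ge1$, the queue has at least two members, so $v\ne u$. We consider three cases.

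*Case 1: the queue has a third member.* That member has gained from all $t$ transmissions, so $t\le d$. Since $\delta\le d-h$, we get $t+\delta\le2d-h$.

*Case 2: $Q=(v,u)$, and some client was removed after the rotation while its subspace was contained in that of $u$.* Suppose this happened after $t'$ transmissions. The removed client had deficit at most $d-h$, and hence so did $u$. Since $u$ has gained from every later transmission, $t-t'\le d-h$. Client $v$ was waiting during the first $t'$ transmissions, so $\delta\le d-t'$. Again $t+\delta\le2d-h$.

*Case 3: $Q=(v,u)$, and no such removal occurred.* Let $S$ consist of the clients other than $v$ whose subspaces were contained in that of $u$ at the rotation. Note that $u\in S$.

At the rotation, the subspace of each client outside $S$ was contained in that of a member of $Q\setminus\{u\}$. By the assumption of this case, every later removal preserves this property. All these subspaces are therefore now contained in that of $v$, and Lemma 1 gives
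$$\delta\le\tau-r(C\setminus S).$$
Client $u$ has gained $t-h$ times since the rotation. Lemma 1, applied at the rotation, gives
$$t-h\le\tau-r(S).$$
Adding the two inequalities yields $t+\delta\le\tau+h$. This proves (6).

Finally, let $\Delta_t$ be the maximum deficit after $t$ transmissions. We show by induction that $t+\Delta_t\le H$. For $t=0$ this follows from $d\le\tau$, and the step is immediate if $\Delta_t<\Delta_{t-1}$. Otherwise some client of deficit $\Delta_t=\Delta_{t-1}\ge1$ did not gain. Its subspace then contains that of the sender, so the sender's deficit is at least $\Delta_t$, and (6) applies. Taking $t$ to be the length of the run completes the proof. ∎

**Corollary 9.** *With $h=\lfloor d/2\rfloor$, Algorithm SR makes at most $\lceil3\tau/2\rceil$ transmissions. With $h=d-\lfloor\tau/2\rfloor$, it makes at most $d+\lceil\tau/2\rceil$.*

*Proof.* Substitute in Theorem 8 and use $d\le\tau\le2d$. ∎

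The first choice of $h$ requires no knowledge of $\tau$. The second replaces the coefficient $E-1$ of Theorem 4 by $1/2$. We next show that this cannot be improved.

**Lemma 10.** *Suppose that $C$ is divided into two sides, and that for each side there is a set of $y$ packets that none of its clients holds. Then, in any scheme, at least $2y$ transmissions have a nonzero coefficient on a packet from these two sets.*

*Proof.* Project all vectors onto the coordinates of these packets. For each side, the sum of the projected subspaces of its clients starts with codimension at least $y$. This sum grows only when the other side sends a vector with nonzero projection. Each side must therefore send at least $y$ such vectors. ∎

**Theorem 11.** *Let $\tau\ge2$ be even and let $\tau/2\le d<\tau$. There are an instance with these parameters and with $\tau$ clients, and a way of choosing innovative vectors, for which every scheduling rule needs at least $d+\tau/2$ transmissions. For $d=\tau-1$, this number is $3\tau/2-1$.*

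*Proof.* Put $y=\tau/2$, and take two sides of $y$ clients each. For each side, create $y$ packets that are missed by exactly that side. For each client, create $d-y$ private packets that only it misses. By Lemmas 5 and 10, the optimum is $2y$.

For $t\le d-y$, whichever client is selected to make the $t$-th transmission, let it send the sum of the $t$-th private packets of all other clients. Each of those clients misses a term that has appeared in no earlier transmission, so the vector is innovative. Later innovative vectors may be chosen arbitrarily.

The first $d-y$ transmissions involve only private packets. By Lemma 10, at least $2y$ more are needed. ∎

The argument applies to every sequence of senders. It therefore covers randomized rules and rules of unlimited complexity.

## V. Innovation for Groups of Clients

In the example of Section I, the harmful packet was useless to a pair of clients. This suggests a stronger requirement. For a set $S$ of clients, let $Y_S$ be the sum of their subspaces. Call $b\in Y_i$ *$s$-innovative* if $b\notin Y_S$ whenever $1\le|S|\le s$ and $Y_i\not\subseteq Y_S$.

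There are at most $k^s$ such sets, so an $s$-innovative vector exists when $|\mathbb F|\ge k^s$. By subtracting earlier transmissions, which all clients know, we can take it to involve only packets of $X_i$.

**Theorem 12.** *Let $s\ge1$, let $k>36s$ be even, and let $|\mathbb F|\ge k^s$. There are an instance with $k$ clients and a way of choosing $s$-innovative vectors for which every scheduling rule needs at least*
$$\left(\frac32-3\sqrt{\frac sk}\right)\tau$$
*transmissions.*

*Proof.* Put $\beta=\lceil\sqrt{sk}/2\rceil$, $N=k\beta$ and $y=k^2N/4$. Then $s<\beta<k/4$. Fix distinct elements $\gamma_1,\dots,\gamma_\beta\in\mathbb F$.

Take two sides of $k/2$ clients each. For each side, create $y$ *side packets* that are held by exactly that side. For each pair of clients on opposite sides, create $N$ *shared packets* that are held by exactly that pair. There are $y$ shared packets in all.

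For $\ell=1,\dots,y$, let each holder of the $\ell$-th shared packet send its sum with the $\ell$-th side packet of its own side. Every client decodes the shared packet from one of these two sums, and then its missing side packet from the other. Together with Lemma 10, this shows that $\tau=2y$.

We now describe how the vectors are chosen. Initially all shared packets are *fresh*. When a client $c_i$ is selected, it proceeds as follows.

1. If it has not retired and has no open batch, it looks for $\beta$ fresh packets that it shares with $\beta$ different clients.
   - If it finds them, they cease to be fresh and become its *open batch*.
   - Otherwise it *retires* permanently. Its remaining fresh packets cease to be fresh, and the open batches of all clients are abandoned.
2. If it has an open batch $w_1,\dots,w_\beta$, and this is the $\nu$-th use of that batch, it sends $\sum_\ell\gamma_\ell^{\nu-1}w_\ell$. After $\beta-s$ uses, the batch is *complete* and is no longer open.
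3. If it has retired, it sends any $s$-innovative vector that involves only packets of $X_i$.

A fresh packet has appeared in no transmission, and neither of its holders has retired. Every retirement abandons all open batches. Hence, as long as a batch is open, its packets have appeared only in the transmissions of that batch.

We check that the vector in Step 2 is $s$-innovative. Sets that contain $c_i$ impose no condition. Any other set $S$ of at most $s$ clients initially holds at most $s$ packets of the batch. Project onto the remaining packets of the batch, of which there are at least $\beta-s\ge\nu$. The image of $Y_S$ is spanned by the first $\nu-1$ rows of a Vandermonde matrix. The transmitted vector projects to the $\nu$-th row, so it lies outside $Y_S$.

At the end of the run no packet is fresh, since a packet that never appears cannot be decoded by the clients that miss it. We count the shared packets that are not in complete batches.

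A retiring client holds at most $(\beta-1)N$ fresh packets. At most $k(k-1)$ batches are abandoned, and at most $k$ are open at the end. The count is therefore at most
$$k(\beta-1)N+k^2\beta=k\beta N=\frac{4\beta}{k}\,y .$$
The complete batches thus account for at least $(1-s/\beta)(1-4\beta/k)\,y$ transmissions, none of which involves a side packet. By Lemma 10, the total number of transmissions is at least
$$\left(3-\frac s\beta-\frac{4\beta}k\right)y\ \ge\ \left(3-4\sqrt{\frac sk}-\frac4k\right)y\ \ge\ \left(3-6\sqrt{\frac sk}\right)y .$$
Since $\tau=2y$, the theorem follows. ∎

Every $s$-innovative vector is innovative, so Corollary 9 still applies. For $s=o(k)$ and $|\mathbb F|\ge k^s$, the best asymptotic ratio therefore remains $3/2$.

## VI. Conclusion

We determined what innovation alone guarantees in cooperative data exchange over fields with at least $k$ elements. Selecting a best-informed sender gives the asymptotic worst-case ratio $E=1.6066\ldots$, while the best scheduling rule gives $3/2$. A smaller ratio requires more control of the coefficients, as in the optimal algorithms of [2]–[5], and innovation for small groups of clients does not provide it.

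Our lower bounds use a growing number of clients. We have not determined the exact ratios for each fixed $k$, the true size of the error term in Corollary 7, or the best ratio when $s$ is a constant fraction of $k$.
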